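\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{AS}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof:~}}{\hfill$\blacktriangleleft$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title{For analytic ODE models with $m$ analytic time varying parameters, $2m+1$ input arcs are enough for global identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability conditions for models with time varying parameters describe what can be learned when every known input may be tried. This paper determines how many must be tried. We consider an analytic ODE model with $m$ unknown analytic functions of time and any number of unknown states and constants, whose solutions exist on the whole observation interval. We prove that $2m+1$ generic polynomial inputs of an explicit degree carry all the available information: two values of the unknowns that give the same outputs for these inputs give the same outputs for every input. The inputs may be applied one after the other, as the arcs of a single run with $2m$ switches. The result is global and needs no rank or invertibility assumption. If the true value is fixed before the inputs are drawn, $m+1$ arcs suffice. Both numbers are optimal. For merely measurable parameters, $2m+1$ parallel runs still recover every function of the parameters that the Lie derivatives of the outputs determine. The results are applied to an HIV model with drug resistance and to a Covid-19 model.
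\end{abstract}

\section{Introduction}

An ODE model of a biological or technical process usually contains quantities that cannot be measured. Some are constants. Others, such as an infection rate, are unknown functions of time. The experimenter acts on the process through known inputs and records its outputs. Two values of the unknowns are {\it indistinguishable} when no input produces different outputs for them. A quantity is {\it identifiable} when it is the same for indistinguishable values.

Time varying parameters have been studied by extending the observability rank condition \cite{HK}. Some tests add the parameters and their derivatives to the state \cite{Maes,Villa}; they are compared in \cite{MV}, which also discusses the role of the inputs. Martinelli \cite{Mar}, building on \cite{IF22}, gave an analytical condition for local identifiability and used it to exhibit a family of indistinguishable parameters in a standard HIV model. These results leave two questions open:

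\begin{itemize}
\item The definition of indistinguishability in \cite{Mar} ranges over all the inputs. Which inputs should be applied, and how many? Often only one run is possible, since a time varying parameter cannot be replayed.
\item Rank conditions are local and hold where the ranks are constant. Can finitely many inputs also exclude distant or singular values of the unknowns?
\end{itemize}

For constant parameters the answers are classical. Sussmann \cite{Sus} proved that an analytic system has a {\it universal} input, which separates every distinguishable pair of states (see also \cite{Son79,WS}). Sontag \cite{Son02} proved that $2r+1$ generic experiments with finite dimensional outcomes suffice for $r$ parameters, and that $r+1$ suffice when the true value is fixed. Recent work considers partly prescribed experiments \cite{Pre}, the number of experiments for rational models \cite{OPPS}, and identification from a single input \cite{Bou}. For an unknown function, Busvelle and Gauthier \cite{BG} counted the outputs that make a {\it generic} system identifiable. Here the system and its outputs are given, and only the input is free.

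The classical answers do not extend as they stand. Take $\dot x=\theta u+w(t)$, $y=x$, with $w$ analytic. For any analytic input $u$, the pair $(\theta+\tau,\,w-\tau u)$ gives the same output as $(\theta,w)$. So no analytic input is universal, although one jump of $u$ reveals $\theta$. The count $2r+1$ gives no bound, because the unknown is infinite dimensional.

The contributions of this paper are as follows.

\begin{enumerate}
\item {\it A general condition on the inputs.} Consider an analytic model with $m$ analytic time varying parameters, $n$ states driven by the input, and $r$ other states or constants, whose solutions exist on the observation interval. Almost every choice of $k$ polynomial arcs of degree $D$ is as informative as all the inputs together, provided that
\[
(k-2m)(D+1)>2r+2nk
\]
(Theorem \ref{ThMain}). In particular, $k=2m+1$ works for all $n$ and $r$ once $D$ is large enough.
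\item {\it Parameters without regularity.} With parallel runs, the same condition recovers every instantaneously identifiable function of measurable parameters (Theorem \ref{ThMeas}).
\item {\it Optimality.} The condition can be met with $k=2m+1$, and it can be met with $D=2n$. Neither value can be lowered (Theorem \ref{ThSharp}).
\end{enumerate}

The proof treats the known inputs as the {\it outputs} of an auxiliary control system, whose trajectories are the ways in which two values of the unknowns can produce the same data. If an arc fails to separate a distinguishable pair, it is tied by a differential relation to the $2m$ unknown functions of the pair. These functions cannot account for $2m+1$ independent arcs. Two tools are adapted from earlier work. Lemma \ref{LmRed} is a version of the zero dynamics algorithm \cite{Isi} without regularity assumptions, and it uses a closure under implicit functions that is familiar in real analytic model theory \cite{Wil}. Lemma \ref{LmMon} is the monotonicity of the rank invariants of \cite{DGM}. Both are proved here.

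Section \ref{SecProblem} states the problem and Section \ref{SecMain} the results. Sections \ref{SecHIV} and \ref{SecCovid} treat the two viral models, and Section \ref{SecConc} concludes. The theorems are proved in the appendix.

\section{Problem and basic assumptions}\label{SecProblem}

We consider, on $[0,T]$, the model
\begin{equation}\label{EqModel}
\left\{\begin{array}{l}
\dot x=f(t,x,q,w,u)\\
\dot q=g(t,q,w)\\
y=h(t,x,q,w,u),
\end{array}\right.
\end{equation}
where:
\begin{itemize}
\item $u\in U\subseteq\R^{m_u}$, with $m_u\ge1$, is the known input, and $y$ is the output vector.
\item $w\in W\subseteq\R^m$ collects the unknown time varying parameters.
\item $x\in X\subseteq\R^n$ collects the states that the input may affect.
\item $q\in Q\subseteq\R^r$ collects the other states. The unknown constants are components of $q$ with zero derivative.
\end{itemize}
An {\it input} is a piecewise continuous, right continuous function whose values and one-sided limits lie in $U$.

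\begin{AS}\label{AsModel}
The sets $X,Q,W,U$ are open and $U$ is connected. The functions $f,g,h$ are real analytic, with $t$ in a neighbourhood of $[0,T]$.
\end{AS}

The unknown is the triple $a=(x(0),q(0),w(\cdot))$. We call it a {\it candidate} when it satisfies the following assumption.

\begin{AS}\label{AsCand}
The function $w$ is analytic on $[0,T]$, and the solution of (\ref{EqModel}) exists on $[0,T]$ for every input.
\end{AS}

Analyticity of $w$ is also assumed in \cite{Mar}. Two candidates are {\it indistinguishable} if they give the same output for every input.

\begin{df}[Arcs and designs]
An arc is an analytic function $[0,T]\to U$. A run built from the arcs $u_1,\ldots,u_k$ is an input obtained by dividing $[0,T]$ into finitely many intervals of positive length and following one of the arcs on each. A design is a finite set of runs in which every arc is used.
\end{df}

The extreme cases are $k$ parallel runs without switches and one run with $k-1$ switches.

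We fix analytic functions $\bar u_1,\ldots,\bar u_k$ on $[0,T]$, possibly zero, and use the arcs
\begin{equation}\label{EqArcs}
u_i=\bar u_i+\pi_i,\qquad i=1,\ldots,k,
\end{equation}
where each $\pi_i$ is an $\R^{m_u}$-valued polynomial of degree at most $D$. Let $\PP$ be the set of $\pi=(\pi_1,\ldots,\pi_k)$ for which all the $u_i$ take values in $U$. It is an open subset of $\R^{km_u(D+1)}$. A subset of this space is {\it negligible} if it is meagre and has Lebesgue measure zero.

\section{General condition for a universal design}\label{SecMain}

\subsection{Analytic time varying parameters}

\begin{theorem}\label{ThMain}
Let Assumption \ref{AsModel} hold.

(i) Suppose that
\begin{equation}\label{EqUniform}
(k-2m)(D+1)>2r+2nk.
\end{equation}
There is a negligible set $\NN$ with the following property. For every $\pi\in\PP\setminus\NN$ and every design built from the arcs (\ref{EqArcs}), any two candidates that give the same outputs on the design are indistinguishable.

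(ii) Fix a candidate $a$ and suppose that
\begin{equation}\label{EqPointed}
(k-m)(D+1)>r+2nk.
\end{equation}
There is a negligible set $\NN_a$ such that, for every $\pi\in\PP\setminus\NN_a$ and every design built from (\ref{EqArcs}), any candidate that gives the same outputs as $a$ on the design is indistinguishable from $a$.

(iii) In (i), suppose that $f,g,h$ are rational functions with rational coefficients and that $\bar u_i=0$. Then $\NN$ can be chosen to contain no $\pi$ whose coefficients are algebraically independent over $\mathbb{Q}$.
\end{theorem}

\begin{pf}
See Appendix \ref{ApMain}.
\end{pf}

Thus one run with $2m$ switches and degree $2r+2n(2m+1)$ separates all the distinguishable pairs. One run with $m$ switches and degree $r+2n(m+1)$, drawn at random from a density on $\PP$, almost surely separates the true value from every candidate distinguishable from it.

\begin{rem}
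The exceptional sets do not depend on the switching times. In (iii), one may take for the coefficients nonzero rational multiples of $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\ldots$, with one prime for each coefficient. These are algebraically independent by the Lindemann--Weierstrass theorem. One explicit run then serves all such rational models with given dimensions and input set.
\end{rem}

\begin{rem}
For $n=m=D=0$, conditions (\ref{EqUniform}) and (\ref{EqPointed}) read $k\ge2r+1$ and $k\ge r+1$. These are Sontag's bounds for analytic response maps \cite{Son02}. For $m=0$ and $k=1$, part (i) gives a universal input in the sense of \cite{Sus}, of degree $2(n+r)$.
\end{rem}

\begin{rem}
In \cite{Mar}, the competing time varying parameter may be chosen after the input. For our class of inputs, the order does not matter. Fix $a$ and $(x'(0),q'(0))$, and suppose that for each input some candidate $(x'(0),q'(0),w')$ reproduces the output of $a$. Take as input a single run given by (ii). The corresponding $w'$ then works for all the inputs.
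\end{rem}

\subsection{Measurable time varying parameters}

Theorem \ref{ThMain} uses the analyticity of $w$ to compare different times. Parallel runs can be compared at the same time, and then no regularity is needed. For $c\in U$, consider the Lie derivative
\[
\Li_c=\partial_t+f(\cdot,c)\cdot\partial_x+g\cdot\partial_q+\sum_{j\ge0}w^{(j+1)}\cdot\partial_{w^{(j)}}.
\]
A {\it germ} at $t_0$ consists of values $x(t_0)$, $q(t_0)$ and an analytic germ of $w$ at $t_0$.

\begin{df}\label{DfInst}
A continuous function $\psi(t,q,w)$ is instantaneously identifiable if, for every $t_0\in(0,T)$, it takes the same value at any two germs at $t_0$ on which all the functions
\[
\Li_{c_j}\cdots\Li_{c_1}h(\cdot,c_0),\qquad j\ge0,\quad c_0,\ldots,c_j\in U,
\]
agree.
\end{df}

\begin{theorem}\label{ThMeas}
Let Assumption \ref{AsModel} and (\ref{EqUniform}) hold. For all $\pi\in\PP$ outside a negligible set, the following is true. Let $(x_1,\ldots,x_k,q,w)$ and $(x'_1,\ldots,x'_k,q',w')$ solve (\ref{EqModel}) almost everywhere, with $x_i$ and $x_i'$ driven by $u_i$. The states are absolutely continuous, their initial values are arbitrary, and $w,w'$ are measurable. If the two outputs of each run agree almost everywhere, then
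\[
\psi(t,q(t),w(t))=\psi(t,q'(t),w'(t))
\]
almost everywhere, for every instantaneously identifiable $\psi$.
\end{theorem}

\begin{pf}
See Appendix \ref{ApMeas}.
\end{pf}

This covers $k$ individuals or regions that share their parameters but start from different unknown states.

\subsection{Optimality}

\begin{theorem}\label{ThSharp}
There are polynomial models with $U=\R$ and the following properties.

(a) {\rm Number of arcs.} For each $m\ge1$, there is a model in which any two distinct candidates are distinguishable, but every design with at most $2m$ arcs fails to separate some pair. Every design with at most $m$ arcs fails to separate each candidate from a one parameter family of others.

(b) {\rm Degree.} For each $n\ge1$, there is a model with $m=1$ and $r=2n+1$ as follows. For every finite set of switching times, some distinguishable pair of candidates gives the same output for all piecewise polynomial inputs of degree less than $2n$ that switch only at these times.

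(c) {\rm The inequality.} If $k,D,n,r,m$ violate (\ref{EqUniform}), there is a model with dimensions $n+1$, $r+1$, $m$ for which the conclusion of Theorem \ref{ThMeas} fails for all polynomial arcs $u_1,\ldots,u_k$ of degree at most $D$.

(d) {\rm Analyticity.} There is a model with $m=2$ for which no finite set of inputs separates all the distinguishable pairs if $w$ is only required to be $C^\infty$.
\end{theorem}

\begin{pf}
See Appendix \ref{ApSharp}.
\end{pf}

Both (\ref{EqUniform}) and (\ref{EqPointed}) hold for $D=2n$ and $k$ large. By (b), this is the least degree that works for all models with $n$ driven states. In particular, there are models for which no finite number of step inputs is enough.

\section{HIV infection}\label{SecHIV}

We take the HIV model studied in \cite{Mar} and make the treatment explicit. Let $u>0$ be the known drug concentration. We multiply the infection rate $\eta(t)$ by $1/(1+u/\kappa(t))$, where the half inhibitory concentration $\kappa(t)$ varies as resistance develops (compare \cite{HRW}). With $w_1=1/\eta$ and $w_2=1/(\eta\kappa)$, the model is
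\begin{equation}\label{EqHIV}
\left\{\begin{array}{l}
\dot T_U=\lambda-\rho T_U-J_u\\
\dot T_I=J_u-\delta T_I\\
\dot V=N\delta T_I-cV\\
y=[V,~T_U+T_I],
\end{array}\right.
\qquad J_u=\frac{T_UV}{w_1+w_2u}.
\end{equation}
All the quantities are positive and $\delta>\rho$. Here $n=3$, $r=5$ and $m=2$. Solutions remain positive and exist on $[0,T]$.

\subsection{Identifiability from all the inputs}

Consider two indistinguishable candidates. Call a quantity {\it shared} if it has the same value for both, at all times and for all inputs. Lie derivatives of shared quantities are shared. We write $\Li$ when the result does not depend on $u$.

The parts of $\Li_u\Li y_1$ and $\Li_u\Li y_2$ that depend on $u$ are $N\delta J_u$ and $-(\delta-\rho)J_u$. They vanish as $u\to\infty$, so they are shared. Hence $Z=(\delta-\rho)T_U/w_2$ is shared, and so is
\[
\Li_u\log Z=\frac{\lambda}{T_U}-\rho-\frac{\dot w_2}{w_2}-\frac{V}{w_1+w_2u}.
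\]
It follows that $w_1$, $w_2$, $\lambda/T_U-\rho$ and $B=(\delta-\rho)T_U$ are shared.

Since $\Li y_2=\lambda-\delta y_2+B$, the quantity $\lambda-\delta y_2$ is shared, and so is $\delta\,\Li_u\Li y_2$. As $\Li_u\Li y_2\neq0$ for some $u$, both $\delta$ and $\lambda$ are shared. The identity
\[
\lambda/T_U-\rho+\delta=(\delta-\rho)(1+\lambda/B)
\]
then gives $\rho$, and $T_U,T_I,N,c$ follow. The two candidates coincide.

\subsection{Number of switches}

By Theorem \ref{ThMain}(ii), for each patient, almost every run with two switches and arcs of degree $23$ determines the initial state, the five constants, $\eta(t)$ and $\kappa(t)$ uniquely. The degree is the general bound and has not been optimized for this model.

One switch is not enough in general. Suppose that $u_1(t)\ne u_2(t)$ on $[0,T]$ and that the trajectory of each arc continues to a positive solution on $[0,T]$. For small $T$, this holds on a nonempty open set of arcs. For $\delta'$ near $\delta$, apply the transformation found in \cite{Mar}:
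\[
T_I'=\frac{\delta-\rho}{\delta'-\rho}T_I,\quad T_U'=y_2-T_I',\quad N'\delta'=\frac{\delta'-\rho}{\delta-\rho}N\delta,
\]
with $V,\lambda,\rho,c$ unchanged. The outputs are preserved, and (\ref{EqHIV}) holds on arc $i$ if
\[
w_1'+w_2'u_i=\frac{T_U'V}{\dot T_I'+\delta'T_I'},
\]
where the right side is computed on the continued trajectory of that arc. These two linear equations have an analytic solution $(w_1',w_2')$ on $[0,T]$, which is positive for $\delta'$ near $\delta$. Such a run does not determine $\delta$, even locally. The bound of $m+1$ arcs is therefore attained by this model.

\section{SEIAR model of Covid-19}\label{SecCovid}

We insert a known contact factor $u>0$ in the second model of \cite{Mar}:
\[
\left\{\begin{array}{l}
\dot S=-u\beta S(I+A),\quad \dot E=u\beta S(I+A)-\gamma E\\
\dot I=\gamma pE-\mu_1I,\quad \dot A=\gamma(1-p)E-\mu_2A\\
\dot R=\mu_1I+\mu_2A,\quad y=[I,~A,~S+E+R].
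\end{array}\right.
\]
All the quantities are positive, $p<1$ and $\mu_1\ne\mu_2$. Here $n=5$, $r=4$, $m=1$ and $w=\beta$. For $u\equiv1$, neither $\gamma$ nor $\beta(t)$ is identifiable \cite{Mar}.

Take two germs as in Definition \ref{DfInst}. By Lemma \ref{LmSilent} in the appendix, their outputs agree for every input as long as both solutions exist. We may therefore speak of shared quantities as before.

The coefficients of $u$ in $\Li_u\Li I$ and $\Li_u\Li A$ show that $p$ and $\gamma\beta S$ are shared. From
\[
\Li_u\log(\gamma\beta S)=\dot\beta/\beta-u\beta(I+A),
\]
so is $\beta$. Next, $p\Li A-(1-p)\Li I=(1-p)\mu_1I-p\mu_2A$ is shared. With $\Delta_j=\mu_j-\mu_j'$, this means $(1-p)\Delta_1I=p\Delta_2A$ along all the trajectories. Differentiating twice and taking the coefficient of $u$ gives $\Delta_1=\Delta_2$. If this number were nonzero, we would have $(1-p)I=pA$ along all the trajectories, and one differentiation would give $\mu_1=\mu_2$. So $\mu_1$ and $\mu_2$ are shared. Then $\gamma E$ is shared, and its derivative gives $\gamma$.

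All the parameters are thus instantaneously identifiable. By Theorem \ref{ThMeas}, three regions with common parameters and generic polynomial contact factors of degree $38$ determine $\gamma,p,\mu_1,\mu_2$ and, almost everywhere, $\beta(t)$. The initial states may be unknown and different, and $\beta$ may be discontinuous.

\section{Conclusion}\label{SecConc}

For analytic models with analytic time varying parameters, the number of input arcs needed in the worst case depends only on the number $m$ of these parameters. It is $2m+1$ for all the pairs of candidates at once, and $m+1$ for a given true value. The states and the constants affect only the degree of the arcs.

These results are structural: they assume exact outputs and give no stability estimate. In particular, the single run version relies on analytic continuation, which may be badly conditioned. The version with parallel runs does not require the parameters to be analytic.

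\appendix

We first describe the solutions of a constrained analytic system (Appendix \ref{ApRed}) and the points from which two outputs always agree (Appendix \ref{ApSilent}). Appendix \ref{ApCore} contains the main argument. The theorems follow from it in Appendices \ref{ApMain} and \ref{ApMeas}, and the examples are in Appendix \ref{ApSharp}.

\subsection{Reduction of a constrained system}\label{ApRed}

Let $\Phi$ and $E$ be analytic on an open set, and consider
\begin{equation}\label{EqDAE}
\dot\xi=\Phi(t,\xi,\omega),\qquad E(t,\xi,\omega)=0.
\end{equation}
In a solution, $\xi$ is absolutely continuous, $\omega$ is measurable, and (\ref{EqDAE}) holds almost everywhere.

A {\it reduction} of (\ref{EqDAE}) consists of a subvector $\zeta$ of $\xi$, a subvector $\alpha$ of $\omega$, an open box $\mathcal B$ in the variables $(t,\zeta,\alpha)$, and analytic maps
\begin{equation}\label{EqGraph}
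\xi=\Xi(t,\zeta),\qquad \omega=\Omega(t,\zeta,\alpha).
\end{equation}
These maps leave the coordinates $\zeta,\alpha$ unchanged, and they satisfy identically on $\mathcal B$
\begin{equation}\label{EqRed}
E(t,\Xi,\Omega)=0,\quad \partial_t\Xi+(\partial_\zeta\Xi)\,\varphi=\Phi(t,\Xi,\Omega),
\end{equation}
where $\varphi$ is the $\zeta$ part of $\Phi(t,\Xi,\Omega)$. Either subvector may be empty. Thus $\dot\zeta=\varphi(t,\zeta,\alpha)$ is a control system with free control $\alpha$, and (\ref{EqGraph}) sends all its trajectories to solutions of (\ref{EqDAE}).

\begin{lm}\label{LmRed}
There is a countable family of reductions with the following property. For every solution of (\ref{EqDAE}) and every set $\mathcal A$ of times of positive measure, the solution satisfies (\ref{EqGraph}), for some member of the family, on a subset of $\mathcal A$ of positive measure.
\end{lm}

\begin{pf}
Call an open box rational if its vertices are rational. Let $\FF$ be the smallest family of analytic functions on rational boxes that contains the restrictions of the rational polynomials and of the components of $\Phi$ and $E$, and that is closed under:
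\begin{itemize}
\item restriction to rational boxes, composition, and partial differentiation;
\item implicit solution: if $\chi\in\FF$ is defined on $\mathcal B'\times\mathcal I$, its derivative in the last variable never vanishes, and $\chi(b,\cdot)$ has a zero for each $b\in\mathcal B'$, then this zero, as a function of $b$, belongs to $\FF$.
\end{itemize}
The family $\FF$ is countable. We use the reductions whose components belong to $\FF$.

Fix a solution and $\mathcal A$. Consider the representations $\xi(t)=\Xi(t,\zeta(t))$, with components in $\FF$, that hold on a subset of $\mathcal A$ of positive measure. One exists, with $\zeta=\xi$. Choose one with $\zeta$ as short as possible. On a further subset $\mathcal A'$ of positive measure, choose in the same way a representation $\omega(t)=\Omega(t,\zeta(t),\alpha(t))$ with $\alpha$ as short as possible. After shrinking $\mathcal A'$ and the box $\mathcal B$, we may assume that $(t,\Xi,\Omega)$ maps $\mathcal B$ into a rational box in the domain of (\ref{EqDAE}).

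We claim that a function $\chi\in\FF$ on $\mathcal B$ that vanishes along the solution almost everywhere in $\mathcal A'$ is identically zero.

First, each $\partial\chi/\partial\alpha_j$ also vanishes along the solution almost everywhere in $\mathcal A'$. Otherwise the implicit function theorem would apply at a set of times of positive measure. There are only countably many rational boxes, so a single function of $\FF$ would express $\alpha_j$ through the other variables on a set of positive measure. This contradicts the choice of $\alpha$. By induction, all the $\alpha$-derivatives of $\chi$ vanish in the same sense. Hence $\chi(t,\zeta(t),\cdot)\equiv0$ for almost every $t\in\mathcal A'$.

Now fix a rational value $\alpha^0$ and put $\chi^0=\chi(\cdot,\cdot,\alpha^0)\in\FF$. This function vanishes along the solution almost everywhere in $\mathcal A'$. By the choice of $\zeta$, the same argument applies to its $\zeta$-derivatives. Hence $\chi^0(t,\cdot)\equiv0$ for almost every $t\in\mathcal A'$. An analytic function on a box that vanishes on a set of positive measure is zero, so $\chi^0\equiv0$. The rational values $\alpha^0$ are dense, and the claim follows.

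The first equation of (\ref{EqRed}) holds along the solution almost everywhere in $\mathcal A'$. So does the second, because $\xi(t)-\Xi(t,\zeta(t))$ vanishes on $\mathcal A'$ and therefore has zero derivative almost everywhere in $\mathcal A'$. By the claim, both hold on $\mathcal B$.
\end{pf}

\subsection{Silent points}\label{ApSilent}

Two copies of (\ref{EqModel}) with a common input form an analytic system
\begin{equation}\label{EqComp}
\begin{array}{c}
\dot z=F(t,z,s,v,u),\qquad \dot s=G(t,s,v),\\[2pt]
e=H(t,z,s,v,u),
\end{array}
\end{equation}
where $e$ is the difference of the outputs. Let $n_z,n_s,n_v$ be the dimensions of $z,s,v$. For $c\in U$, we now write
\[
\Li_c=\partial_t+F(\cdot,c)\cdot\partial_z+G\cdot\partial_s+\sum_{j\ge0}v^{(j+1)}\cdot\partial_{v^{(j)}}.
\]
Let $\OO$ be the set of the components of all the functions $\Li_{c_j}\cdots\Li_{c_1}H(\cdot,c_0)$, $j\ge0$. Given analytic $s(\cdot),v(\cdot)$ with $\dot s=G$, call $(t,z)$ {\it silent} if every element of $\OO$ vanishes at $(t,z,s(t),v(t),\dot v(t),\ldots)$.

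\begin{lm}\label{LmSilent}
Fix such $s(\cdot),v(\cdot)$. If a trajectory $z(\cdot)$, driven by any input, has one silent point, then all its points are silent and $e\equiv0$ along it.
\end{lm}

\begin{pf}
For a constant input $c$, each $\Psi\in\OO$ is an analytic function of time along the trajectory. Its derivatives $\Li_c^j\Psi$ belong to $\OO$. Silence therefore propagates forward and backward in time, and the same follows for piecewise constant inputs. Any input is a uniform limit of piecewise constant ones. Trajectories depend continuously on the input on compact intervals, and the silent set is closed. Finally, at a silent point $H(\cdot,c)=0$ for all $c\in U$.
\end{pf}

\subsection{One of the arcs is silent}\label{ApCore}

\begin{pr}\label{PrCore}
Suppose that
\begin{equation}\label{EqCount}
(k-n_v)(D+1)>n_s+kn_z.
\end{equation}
There is a negligible set $\NN$ such that the following holds for $\pi\in\PP\setminus\NN$. Let $z_1,\ldots,z_k,s,v$ be analytic on a nonempty open subinterval of $[0,T]$, and let each $(z_i,s,v,u_i)$ solve (\ref{EqComp}) with $e\equiv0$. Then one of the trajectories $z_i$ has a silent point.
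\end{pr}

We regard the $k$ copies of (\ref{EqComp}), with common $s,v$ and with the constraints $e=0$, as a system (\ref{EqDAE}) in which
\[
\xi=(z_1,\ldots,z_k,s),\quad \omega=(v,\mathbf u),\quad \mathbf u=(u_1,\ldots,u_k).
\]
In this system the $u_i$ are unknown functions, not required to have the form (\ref{EqArcs}).

Fix a reduction. Then $z_i$ and $s$ are functions of $(t,\zeta)$, while $v$ and $\mathbf u$ are functions of $(t,\zeta,\alpha)$. The polynomials in $\alpha^{(1)},\alpha^{(2)},\ldots$ with coefficients analytic on $\mathcal B$ form an integral domain. Let $\KK$ be its field of fractions, with the total derivative
\[
\TT=\partial_t+\varphi\cdot\partial_\zeta+\sum_{j\ge0}\alpha^{(j+1)}\cdot\partial_{\alpha^{(j)}}.
\]
Put $v^{(j)}=\TT^jv$ and $\mathbf u^{(j)}=\TT^j\mathbf u$. Let $d$ be the differential at fixed $t$. The operator $\TT$ acts on the $\KK$-linear span of $d\zeta,d\alpha,d\alpha^{(1)},\ldots$ by the Leibniz rule and commutes with $d$. We define, over $\KK$,
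\[
\begin{array}{l}
\EE_{-1}=\mathrm{span}\{d\zeta\},\qquad \EE_j=\EE_{j-1}+\mathrm{span}\{d\mathbf u^{(j)}\},\\[2pt]
\VV_j=\mathrm{span}\{dv,\ldots,dv^{(j)}\},
\end{array}
\]
and $\varrho_j=\dim\EE_j-\dim\EE_{j-1}$ for $j\ge0$.

\begin{lm}[compare \cite{DGM}]\label{LmMon}
The sequence $\varrho_j$ is nondecreasing.
\end{lm}

\begin{pf}
Let $C_j$ be the space of the $b\in\KK^{km_u}$ with $b\cdot d\mathbf u^{(j)}\in\EE_{j-1}$. Since $\varrho_j=km_u-\dim C_j$, it suffices to prove $C_{j+1}\subseteq C_j$.

If $b\in C_{j+1}$, some form
\[
\vartheta=b\cdot d\mathbf u^{(j+1)}+\sum_{l\le j}b_l\cdot d\mathbf u^{(l)}
\]
belongs to $\EE_{-1}$. Apply repeatedly the identity
\[
b'\cdot d\mathbf u^{(l+1)}=\TT(b'\cdot d\mathbf u^{(l)})-(\TT b')\cdot d\mathbf u^{(l)}.
\]
This gives $\vartheta=\TT\vartheta'+b''\cdot d\mathbf u$, where $\vartheta'$ is $b\cdot d\mathbf u^{(j)}$ plus a combination of the $d\mathbf u^{(l)}$ with $l<j$. Hence $\TT\vartheta'\in\mathrm{span}\{d\zeta,d\alpha\}$.

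If $\vartheta'$ contained a term in some $d\alpha^{(l)}$, with $l\ge0$ maximal, then $\TT\vartheta'$ would contain a term in $d\alpha^{(l+1)}$. So $\vartheta'\in\EE_{-1}$, and $b\in C_j$.
\end{pf}

For a function $\Psi$ of $(t,z,s,v,v^{(1)},\ldots)$, let $\Psi[i]\in\KK$ be its value at $(t,z_i,s,v,\TT v,\ldots)$. Call the reduction {\it silent} if there is an $i$ such that $\Psi[i]=0$ for all $\Psi\in\OO$.

\begin{lm}\label{LmRank}
If the reduction is not silent and (\ref{EqCount}) holds, then $\dim\EE_D<km_u(D+1)$.
\end{lm}

\begin{pf}
Fix $i$. Choose $\Psi\in\OO$ with $\Psi[i]\ne0$ and with as few Lie derivatives as possible. We define a function $R$ that has $u\in U$ as a further argument.
\begin{itemize}
\item If $\Psi$ is a component of $H(\cdot,c)$, let $R(\cdot,u)$ be that component of $H(\cdot,u)$. Then $R[i](u_i)=0$ by (\ref{EqRed}).
\item Otherwise $\Psi=\Li_c\Psi'$ with $\Psi'[i]=0$. Let $R(\cdot,u)=\Li_u\Psi'$. Then $R[i](u_i)=\TT(\Psi'[i])=0$ by (\ref{EqRed}).
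\end{itemize}
In both cases $R[i](c)\ne0$. As $R$ is analytic in $u$ and $U$ is connected, some $u$-derivative of $R[i]$, evaluated at $u_i$, is a nonzero element of $\KK$. By taking one of least order, we find a $u$-derivative $R'$ of $R$, possibly $R$ itself, such that
\[
R'[i](u_i)=0,\qquad a_i:=(\partial_uR')[i](u_i)\ne0.
\]
The differential of the first identity gives
\begin{equation}\label{EqRel}
a_i\cdot du_i\in\EE_{-1}+\VV_L
\end{equation}
for some $L$, because $dz_i$ and $ds$ lie in $\EE_{-1}$. We take the same $L$ for all $i$.

The components of $\zeta$ are components of the $z_i$ and of $s$. By (\ref{EqRed}), their total derivatives are components of $F(t,z_i,s,v,u_i)$ and $G(t,s,v)$. Hence $\TT\EE_{-1}\subseteq\EE_0+\VV_0$. Applying $\TT^j$ to (\ref{EqRel}), we obtain
\[
a_i\cdot du_i^{(j)}\in\EE_{j-1}+\VV_{L+j},\qquad j\ge0,\quad i=1,\ldots,k.
\]
Fix $l\ge0$. Modulo $\VV_{L+l}$, each step from $\EE_{j-1}$ to $\EE_j$ with $j\le l$ therefore adds at most $k(m_u-1)$ dimensions. So
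\[
\varrho_0+\cdots+\varrho_l\le n_v(L+l+1)+k(m_u-1)(l+1).
\]
Divide by $l+1$ and let $l\to\infty$. By Lemma \ref{LmMon}, {\it every} $\varrho_j$ is at most $n_v+k(m_u-1)$. This removes the order $L$, for which we have no bound. Consequently
\[
\dim\EE_D\le n_s+kn_z+(D+1)\bigl(n_v+k(m_u-1)\bigr),
\]
which is less than $km_u(D+1)$ by (\ref{EqCount}).
\end{pf}

We can now prove Proposition \ref{PrCore}.

\begin{pf}
Take a reduction from Lemma \ref{LmRed} that is not silent, and a rational time $t\in[0,T]$ in the time range of its box. Consider the map
\[
\Gamma_t:(\zeta,\alpha,\ldots,\alpha^{(D)})\mapsto(\mathbf u,\ldots,\mathbf u^{(D)})\in\R^{km_u(D+1)}.
\]
By Lemma \ref{LmRank}, its differential is nowhere onto. Its image has measure zero by Sard's theorem. The image is a countable union of compact sets, so it is also meagre.

The map that sends $\pi$ to the derivatives of order $0,\ldots,D$ of the arcs (\ref{EqArcs}) at $t$ is an affine bijection. So the $\pi$ that it sends into the image of $\Gamma_t$ form a negligible set. Let $\NN$ be the union of these countably many sets.

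Let $\pi\in\PP\setminus\NN$, and consider a solution as in the statement. By Lemma \ref{LmRed}, it satisfies (\ref{EqGraph}), for some reduction of the family, on a set of positive measure. By analyticity, it does so on an open interval. There $(\zeta,\alpha)$ is an analytic trajectory of $\dot\zeta=\varphi$, and $\TT$ computes time derivatives along it. If the reduction were not silent, any rational time of this interval would give $\pi\in\NN$. So it is silent, and for some $i$ every element of $\OO$ vanishes along $z_i$ on this interval.
\end{pf}

\subsection{Proof of Theorem \ref{ThMain}}\label{ApMain}

\begin{pf}
(i) In (\ref{EqComp}), take $z=(x,x')$, $s=(q,q')$ and $v=(w,w')$. Then (\ref{EqCount}) is (\ref{EqUniform}). Let $\NN$ be given by Proposition \ref{PrCore}, and let two candidates give the same outputs on a design built from $\pi\in\PP\setminus\NN$. The functions $s$ and $v$ are analytic and do not depend on the input.

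For each $i$, choose a run that follows $u_i$ on an interval starting at some $t_i<T$. Modify this run so that it follows $u_i$ from $t_i$ until $T$. By Assumption \ref{AsCand}, the resulting trajectory $z_i$ exists on $[0,T]$. Its output difference is analytic on $(t_i,T)$ and vanishes just after $t_i$, so it vanishes on $(t_i,T)$.

Proposition \ref{PrCore} applies on $(\max_it_i,\,T)$, and some $z_i$ has a silent point. By Lemma \ref{LmSilent}, the initial point $(0,z(0))$ is silent. By the same lemma, $e\equiv0$ for every input.

(ii) Regard the functions $q(t)$ and $w(t)$ of $a$ as part of the explicit analytic time dependence. Take $z=(x,x')$, $s=q'$ and $v=w'$. Then (\ref{EqCount}) is (\ref{EqPointed}), and the argument is the same.

(iii) All the functions of $\FF$ are now semialgebraic over $\mathbb Q$, since the operations that generate $\FF$ preserve this property. So are the maps $\Gamma_t$ and, by the Tarski--Seidenberg theorem, the sets whose union is $\NN$. A set of measure zero that is semialgebraic over $\mathbb Q$ lies in the zero set of a nonzero polynomial with rational coefficients.
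\end{pf}

\subsection{Proof of Theorem \ref{ThMeas}}\label{ApMeas}

\begin{pf}
Use the variables and the set $\NN$ of part (i) above, and fix $\pi\in\PP\setminus\NN$. Suppose that the two values of $\psi$ differ on a set $\mathcal A\subseteq(0,T)$ of positive measure.

Insert the arcs $u_i(t)$ into the $k$ copies of (\ref{EqComp}) as known analytic functions. This gives a system (\ref{EqDAE}) with $\xi=(z_1,\ldots,z_k,s)$ and $\omega=v$. By Lemma \ref{LmRed}, our solution satisfies (\ref{EqGraph}), for some reduction, at some $t_0\in\mathcal A$.

Solve $\dot\zeta=\varphi$ from $\zeta(t_0)$ with the constant control $\alpha(t_0)$. We obtain, near $t_0$, an {\it analytic} solution with $e\equiv0$, with the same arcs, and with the same values of $z_i,s,v$ at $t_0$. By Proposition \ref{PrCore} and Lemma \ref{LmSilent}, some $(t_0,z_i(t_0))$ is silent for this solution. Its two halves are germs as in Definition \ref{DfInst}. Hence the two values of $\psi$ agree at $t_0$, a contradiction.
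\end{pf}

\subsection{Proof of Theorem \ref{ThSharp}}\label{ApSharp}

\begin{pf}
(a) Take $n=0$, one constant $\theta>0$, and
\[
y=P(u)^2,\qquad P(u)=\theta u^m+\sum_{j=1}^mw_j(t)u^{j-1}.
\]
The constant inputs determine $P^2$, and hence $P$ because $\theta>0$. Given $2m$ arcs, with repetitions allowed, put
\[
A=\prod_{i=1}^{m}(u-u_i(t)),\qquad B=\prod_{i=m+1}^{2m}(u-u_i(t)).
\]
The polynomials $(3B+A)/2$ and $(3B-A)/2$ define candidates with $\theta=2$ and $\theta=1$. Their squares differ by $3AB$, which vanishes on every arc. With only the arcs $u_1,\ldots,u_m$, any candidate $P$ gives the same outputs as $P+\tau A$ for all $\tau>-\theta$.

(b) Put $\ell=2n$. Let $q$ consist of a constant $\theta$ and of $\sigma,\dot\sigma,\ldots,\sigma^{(\ell-1)}$, with $\sigma^{(\ell)}=w$. Define
\[
K(t,\tau)=\frac{(t-\tau)^{\ell-1}}{(\ell-1)!}\sigma(\tau),\qquad
\partial_\tau^\ell K=\sum_{j=1}^{\ell}t^{j-1}b_j(\tau).
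\]
Each $b_j(t)$ is a polynomial in $t,q,w$. The model is
\[
\begin{array}{l}
\dot x_j=\bigl(\theta b_j+(1-\theta)b_{n+j}\bigr)u,\qquad j=1,\ldots,n,\\[3pt]
y=\theta\Bigl(\sigma u+\sum\limits_{j=1}^nt^{j-1}x_j\Bigr)-(1-\theta)\sum\limits_{j=1}^nt^{n+j-1}x_j.
\end{array}
\]
Let $\sigma$ be a nonzero polynomial with zeros of order $\ell$ at $0$ and at the switching times. Compare the candidates with this $\sigma$, with $x(0)=0$, and with $\theta=1$ and $\theta=0$. For an input that is polynomial between the switching times, the output difference is
\[
\sigma(t)u(t)+\int_0^t(\partial_\tau^\ell K)\,u\,d\tau=\int_0^tK\,u^{(\ell)}\,d\tau.
\]
Here we integrated by parts on each piece and used that $\ell$ is even. The boundary terms vanish at $0$ and at the switches. The right side is zero when the pieces have degree less than $\ell$. For $u=t^\ell$, its $\ell$-th derivative is $\ell!\,\sigma\not\equiv0$, so the pair is distinguishable.

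(c) Take the states $(x_0,x)\in\R^{1+n}$ and $(\theta,q)\in\R^{1+r}$, all with zero derivative, and
\[
y=\theta(u+\Lambda)-(1-\theta)\Lambda'.
\]
Here $\Lambda$ and $\Lambda'$ are linear in $(w,x,q)$, with coefficients polynomial in $(t,x_0)$. The constant $\theta=\partial y/\partial u$ is instantaneously identifiable.

We compare $\theta=1$ with $\theta=0$, with $x_0=i$ in run $i$ for both. Let $v\in\R^{2m}$, $z_i\in\R^{2n}$ and $s\in\R^{2r}$ collect the remaining unknowns of the two sides. By interpolation in $x_0$, we can choose $\Lambda$ and $\Lambda'$ so that the output difference in run $i$ is
\[
u_i+\sum_{j=1}^{2m}i^{j-1}v_j(t)+\sum_{j=1}^{2n}z_{ij}t^{\epsilon(i,j)}+\sum_{j=1}^{2r}s_jP_{ij}(t).
\]
Here $\epsilon(i,j)$ is the residue of $2n(i-1)+j$ modulo $D+1$, and the polynomials $P_{ij}$ are at our disposal. We must cancel the coefficient of $t^l$ in every run, for $l=0,\ldots,D$.

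If $2n\ge D+1$, the $z_{ij}$ suffice. Otherwise the exponent $l$ occurs in $c_l$ different runs, where the $c_l$ differ by at most one and have sum $2nk$. Take the $v_j$ polynomial of degree at most $D$. By the Vandermonde determinant, their coefficients of $t^l$ can cancel $t^l$ in $\min(2m,k-c_l)$ prescribed runs among the other $k-c_l$. The $z_{ij}$ then cancel it in the $c_l$ runs. The number of pairs $(i,l)$ left over is
\[
\sum_{l=0}^D(k-2m-c_l)^+=\bigl((k-2m)(D+1)-2nk\bigr)^+\le2r.
\]
The equality holds because the integers $k-2m-c_l$ differ by at most one. Give each of these pairs its own index $j$, with $P_{ij}=t^l$, and set all the other $P_{ij}$ to zero. These choices do not depend on the arcs. All the output differences can then be made zero, although the two values of $\theta$ differ.

(d) Take $\dot x=w_1u$, $y=w_2x$ and $x(0)=0$. Given finitely many inputs, choose a smooth $w_1\not\equiv0$ supported in $(0,T/2)$ and orthogonal to all of them in $L^2$. Choose a smooth $w_2\not\equiv0$ supported in $(T/2,T)$. The output is zero for the given inputs, as it is for $w\equiv0$. For $u=w_1$ it is not zero.
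\end{pf}

\end{document}
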